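\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\sumt}{\sum_{t=1}^T}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title[A Short Analysis of AFHC]{A Short Analysis of Averaging Fixed Horizon
Control with Noisy Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A few steps of noisy forecasts can let an online algorithm compete with both the
best fixed action and the best sequence of actions. Chen, Agarwal, Wierman, Barman
and Andrew gave such a guarantee for Averaging Fixed Horizon Control (AFHC) in the
online LASSO problem, using Lagrangian duality. We give a one-page proof, made of
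two comparisons of trajectories that each end by completing a square. It covers
every constant window and the whole colored noise model, and it drops the
assumption that the static optimum is positive. We obtain the competitive ratio
guarantee as originally stated. We also obtain the regret guarantee as stated for
a class of tracking matrices that includes all invertible diagonal and all
orthogonal ones. For general matrices its hypothesis needs two corrections. We
prove the corrected statement and show by example that neither can be left out.
\end{abstract}

\maketitle

\section{Introduction}

An algorithm that pays for changing its action needs some view of the future to
decide whether a change is worthwhile. This paper gives a short explanation of why
a brief and noisy view can be enough.

\textbf{Two benchmarks.} Regret compares an online algorithm with the best fixed
action, and the competitive ratio compares it with the best sequence of actions.
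Against an adversary, sublinear regret and a constant competitive ratio are
incompatible \cite{andrew2013}, even with a constant amount of exact lookahead
\cite[Theorem 1]{chen2015}.

\textbf{The role of predictions.} Chen, Agarwal, Wierman, Barman and Andrew
\cite{chen2015} proposed a model in which the initial forecast is adversarial and
the forecast errors are random and correlated. Their main result,
\cite[Theorem 2]{chen2015}, says that Averaging Fixed Horizon Control (AFHC)
\cite{lin2012} with a constant window then meets both goals, provided the
benchmarks themselves are not too cheap.

Their proof expresses the dynamic optimum through its Lagrangian dual and uses this
to analyze an open loop algorithm. Subgradient conditions then locate the online
and offline trajectories at the ends of the planning windows. Finally, the static
optimum is computed in closed form, under the assumption that it is positive, and
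is compared with the dual expression.

\textbf{Contributions of this paper.} First, \emph{we prove the theorem without
computing or characterizing any optimal solution.} Two observations replace the
steps above.
\begin{enumerate}
\item[(i)] On the predicted costs, each plan made by the algorithm beats any other
plan by a margin that is quadratic in the distance between them. The prediction
error and the mismatch handed to the next plan both cost an amount that is only
linear in that distance. \emph{One margin pays for both}, so the distance never has
to be estimated (Lemma \ref{lem:fhc}).
\item[(ii)] \emph{Moving halfway from a fixed action toward the target} saves a
quadratic amount of tracking cost for a linear amount of switching cost. So an
expensive static optimum costs much more than the dynamic optimum
(Lemma \ref{lem:gap}).
\end{enumerate}
Both lemmas hold on every sample path, and no outside result is used.

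Second, \emph{we repair the regret statement.} As printed, it is false for some
tracking matrices (Theorem \ref{thm:examples}). Our Theorem \ref{thm:main} holds for
every matrix allowed in \cite{chen2015}. Its regret hypothesis is the printed one
whenever the matrix $K$ is invertible and $(K^\top K)^{-1}$ has nonnegative entries,
and its conclusion is stronger, since the regret is negative and linear in the
horizon. We do not revisit the lower bounds or the concentration bounds of
\cite{chen2015}.

\section{Tracking with Switching Costs}

\subsection{Problem Formulation}

Fix $\beta>0$ and $K\in\R^{m\times n}$ with $K^\top K$ invertible. Given targets
$y_1,\dots,y_T\in\R^m$, a trajectory $x_1,\dots,x_T\in\R^n$ starting from $x_0=0$
has cost
\[
\cost(x;y)=\sumt\Big(\half\|y_t-Kx_t\|^2+\beta\|x_t-x_{t-1}\|_1\Big),
\]
where $\|\cdot\|$ is the Euclidean norm. We omit $y$ when it is the true target
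sequence. The cheapest trajectory is called $OPT$, and the cheapest one with
$x_1=\dots=x_T$ is called $STA$.

Let $K^\dagger=(K^\top K)^{-1}K^\top$, so that $P=KK^\dagger$ is the orthogonal
projection onto the range of $K$. Since
$\|y_t-Ku\|^2=\|(I-P)y_t\|^2+\|Py_t-Ku\|^2$, all trajectories pay the same amount
$\half\sum_t\|(I-P)y_t\|^2$ for the part of the target that cannot be tracked. What
remains of $\cost(STA)$ is
\begin{equation}\label{eq:S}
S(y)=\min_{u\in\R^n}\Big(\half\sumt\|Py_t-Ku\|^2+\beta\|u\|_1\Big).
\end{equation}
If $K$ is invertible, then $S(y)=\cost(STA)$.

Switching and tracking costs are linked by the constant
$b=\beta\max_{s\in\{\pm1\}^n}\|(K^\top)^\dagger s\|$. If $s$ is a sign vector of
$u$, then $\|u\|_1=\langle (K^\top)^\dagger s,Ku\rangle$, and so
\begin{equation}\label{eq:b}
\beta\|u\|_1\le b\,\|Ku\|\qquad\text{for all }u\in\R^n.
\end{equation}
The corresponding constant in \cite{chen2015} is
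$B=\beta\|(K^\top)^\dagger\one\|$, where $\one$ is the all-ones vector. As
$\|(K^\top)^\dagger s\|^2=s^\top(K^\top K)^{-1}s$, we have $b=B$ whenever
$(K^\top K)^{-1}$ has nonnegative entries.

\subsection{Background}

AFHC is due to Lin, Liu, Wierman and Andrew \cite{lin2012}. So is the scheme of
comparing each plan with a piece of the offline trajectory, paying for the junction
by the triangle inequality, and averaging by convexity. From \cite{chen2015} we keep
the route to the regret bound, which goes through the gap between $STA$ and $OPT$.

The closest later analysis is that of Chen, Comden, Liu, Gandhi and Wierman
\cite{chen2016}, who treat a family of algorithms containing AFHC. They assume a
bounded action set and a cost that is uniformly H\"older in the target. Neither
holds here, and Lemma \ref{lem:fhc} takes the place of both assumptions. Lin, Goel
and Wierman \cite{lin2020} control the junctions through a growth condition, with
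exact predictions and a modified algorithm. Li and Li \cite{li2020} use strong
convexity to get bounds in terms of squared prediction errors, for a gradient method
with smooth switching costs. We know of no argument other than that of
\cite{chen2015} for the theorem studied here.

Our tools are familiar. The quadratic margin at the minimizer of a strongly convex
function is the basic inequality of proximal methods \cite{teboulle1993}, and it is
used one round at a time for problems with switching costs in \cite{goel2019}.
Charging the movement of the per-round minimizers to their distance from a
comparator appears in \cite{lin2020,zhang2026}, and Lemma \ref{lem:gap} is a damped
form of that estimate.

\section{The Prediction Model}

\subsection{Prediction Error}

We use the model of \cite{chen2015}. An instance is an arbitrary initial forecast
$\hat y_1,\dots,\hat y_T\in\R^m$. The target $y_t$ and its prediction $y_{t|\tau}$ at
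time $\tau$, for $0\le\tau<t$, are given by
\[
y_t=\hat y_t+\sum_{s=1}^t f(t-s)e(s),\qquad
y_t-y_{t|\tau}=\sum_{s=\tau+1}^t f(t-s)e(s).
\]
Here the $f(s)$ are fixed matrices with $f(0)=I$, and the $e(s)$ are i.i.d., centered,
with covariance $R_e\succ0$. For $\tau<0$ we set $y_{t|\tau}=\hat y_t$. Define
\begin{gather*}
\sigma_j^2=\sum_{s=0}^j\mathrm{tr}\big(R_ef(s)^\top Pf(s)\big),\qquad
F(w)=\sum_{j=0}^w\sigma_j^2,\\
\|f_w\|^2=\sum_{s=0}^w\mathrm{tr}\big(R_ef(s)^\top f(s)\big).
\end{gather*}
Distinct noise terms are uncorrelated, so
\begin{equation}\label{eq:var}
\ex\|P(y_t-y_{t|t-j-1})\|^2\le\sigma_j^2\qquad(j\ge0).
\end{equation}

\subsection{Performance Metrics}

\begin{definition}
The \textbf{regret} and the \textbf{competitive ratio} of an algorithm $ALG$ are,
respectively,
\[
\sup_{\hat y}\ex[\cost(ALG)-\cost(STA)]\qquad\text{and}\qquad
\sup_{\hat y}\frac{\ex\,\cost(ALG)}{\ex\,\cost(OPT)}.
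\]
\end{definition}

The regret is \emph{sublinear} if it is bounded above by a function in $o(T)$, and
$ALG$ is \emph{constant-competitive} if the ratio is $O(1)$. Both benchmarks have
finite expected cost, as each costs at most $\half\sum_t\|y_t\|^2$.

\section{Averaging Fixed Horizon Control}

AFHC runs $w+1$ planners with staggered schedules. Each commits to $w+1$ actions at
a time.

\begin{algorithm}[Fixed Horizon Control]
Fix $k\in\{0,\dots,w\}$. Split $\{1,\dots,T\}$ into the nonempty blocks
$I_\tau=\{\tau,\dots,\tau+w\}\cap\{1,\dots,T\}$ with $\tau\equiv k \pmod{w+1}$, and put
$p^{(k)}_t=y_{t|\tau-1}$ for $t\in I_\tau$. On each block in turn, the trajectory
$x^{(k)}$ minimizes
\begin{equation}\label{eq:J}
J(u)=\sum_{t\in I_\tau}\Big(\half\|p^{(k)}_t-Ku_t\|^2+\beta\|u_t-u_{t-1}\|_1\Big),
\end{equation}
where the action preceding the block is fixed to be that of $x^{(k)}$.
\end{algorithm}

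\begin{algorithm}[Averaging Fixed Horizon Control]
$AFHC(w+1)$ plays $\frac1{w+1}\sum_{k=0}^w x^{(k)}_t$ in round $t$.
\end{algorithm}

\section{Average-case Analysis}\label{sec:avg}

We now state the guarantee. As in \cite{chen2015}, let
\[
V=\frac{\beta\|K^\dagger\|_1\|f_w\|+3\beta^2\|(K^\top K)^{-1}\one\|+F(w)/2}{w+1},
\]
where $\|K^\dagger\|_1$ is the induced $1$-norm.

\begin{theorem}\label{thm:main}
Fix $w\ge0$.
\begin{enumerate}
\item[(i)] If $\inf_{\hat y}\ex\,\cost(OPT)=\Omega(T)$, then $AFHC(w+1)$ is
constant-competitive.
\item[(ii)] If $\inf_{\hat y}\ex\,S(y)\ge(4V+8b^2)T-o(T)$, then $AFHC(w+1)$ has
sublinear regret. In fact its regret is at most $-b^2T+o(T)$.
\end{enumerate}
\end{theorem}

Part (i) is the first half of \cite[Theorem 2]{chen2015}. The second half asserts
sublinear regret under the hypothesis
\begin{equation}\label{eq:printed}
\inf_{\hat y}\ex\,\cost(STA)\ge(4V+8B^2)T-o(T).
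\end{equation}
This is exactly the hypothesis of (ii) when $K$ is invertible and $b=B$. In general
we have replaced $\cost(STA)$ by $S(y)$, and $B$ by $b$. The next result, proved in
Appendix \ref{app}, shows that neither replacement can be omitted.

\begin{theorem}\label{thm:examples}
Hypothesis \eqref{eq:printed} can hold while AFHC has regret $\Omega(T)$, both
(a) with $b=B$ and (b) with $K$ invertible. In both cases the linear regret occurs on
instances whose static optimum is positive on every sample path for large $T$.
\end{theorem}

The two cases correspond to two steps in \cite{chen2015}. The last step there needs
the variability of the projected targets to be bounded below in terms of
$\cost(STA)$, but supplies the opposite inequality. Also, the proof of
\cite[Lemma 8]{chen2015} bounds $\|(K^\top)^\dagger s\|$ on a cube by its value at the
corner in direction $\one$.

\subsection*{Proof of Theorem \ref{thm:main}}

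We use two deterministic lemmas, proved in Appendix \ref{app}. The first compares a
single planner with an arbitrary trajectory.

\begin{lemma}\label{lem:fhc}
Let $\chi^{(k)}_t=1$ if a block of planner $k$ starts in round $t+1$, and
$\chi^{(k)}_t=0$ otherwise. For every trajectory $z$,
\[
\cost(x^{(k)})-\cost(z)\le
\half\sumt\Big(\|P(y_t-p^{(k)}_t)\|+b\chi^{(k)}_t\Big)^2 .
\]
\end{lemma}

The second compares the benchmarks. For $c\in\R^m$, write $y-c$ for the sequence
$(y_t-c)_{t=1}^T$.

\begin{lemma}\label{lem:gap}
For all targets $y$ and all $c\in\R^m$,
\[
\cost(OPT)-\cost(STA)\le 2b^2T-\half S(y-c)+\tfrac52b^2+\tfrac b2\|y_1-c\| .
\]
\end{lemma}

By convexity, $\cost(AFHC)$ is at most the average over $k$ of $\cost(x^{(k)})$. Apply
Lemma \ref{lem:fhc} with $z=OPT$, and fix a round $t$. As $k$ varies, the offset
$j=t-\tau$ of $t$ in its block $I_\tau$ takes each value in $\{0,\dots,w\}$ once, and
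$\chi^{(k)}_t=1$ only if $j=w$. By $\half(a+a')^2\le a^2+a'^2$ and \eqref{eq:var}, the
$w+1$ terms for round $t$ have total expectation at most $F(w)+b^2$. Hence
\begin{equation}\label{eq:cd}
\ex[\cost(AFHC)-\cost(OPT)]\le\frac{F(w)+b^2}{w+1}\,T\le(2V+b^2)T .
\end{equation}
Dividing by $\ex\,\cost(OPT)$ gives (i).

For (ii), apply Lemma \ref{lem:gap} with $c=\hat y_1$. Then $y_1-c=e(1)$, and $y-c$ is
the target sequence of the instance $\hat y-c$, to which the hypothesis applies.
Taking expectations and adding \eqref{eq:cd}, we get, uniformly in $\hat y$,
\begin{align*}
\ex[\cost(AFHC)-\cost(STA)]
&\le(2V+3b^2)T-\half(4V+8b^2)T+o(T)\\
&=-b^2T+o(T).
\end{align*}
This completes the proof. \qed

\section{Concluding Remarks}

Both guarantees for AFHC come from one fact, that a quadratic tracking cost absorbs
linear penalties at a bounded price per round. The argument yields a little more
than we stated. Expanding the square in Lemma \ref{lem:fhc} sharpens \eqref{eq:cd} to
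\[
\ex[\cost(AFHC)-\cost(OPT)]\le\frac{b\sigma_w+b^2/2+F(w)/2}{w+1}\,T .
\]
For $m=n=1$ this is the bound $VT$ of \cite[Theorem 5]{chen2015}, with the coefficient
$3$ lowered to $1/2$. Taking $c=0$ in Lemma \ref{lem:gap} shows that Theorem
\ref{thm:main} remains true when all infima and suprema are restricted to a family
of instances with $\sup\|\hat y_1\|=o(T)$. Finally, the two lemmas hold for any
switching norm, with $b$ any constant satisfying the analogue of \eqref{eq:b}. We
have not tried to find the best threshold for sublinear regret, a question raised in
\cite{chen2015}.

\appendix
\section{Proofs for Section \ref{sec:avg}}\label{app}

\subsection{Proof of Lemma \ref{lem:fhc}}

Drop the superscript $k$ and put $d_t=z_t-x_t$, so $d_0=0$. On a block $I$, the
objective \eqref{eq:J} is $\half\sum_{t\in I}\|Ku_t\|^2$ plus a convex function, and $x$
minimizes it. So for $0<\theta<1$,
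\[
J(x)\le J(x+\theta d)\le(1-\theta)J(x)+\theta J(z)
-\half\theta(1-\theta)\sum_{t\in I}\|Kd_t\|^2 .
\]
Rearranging, dividing by $\theta$ and letting $\theta\to0$ gives the quadratic margin
\[
J(x)-J(z)\le-\half\sum_{t\in I}\|Kd_t\|^2 .
\]
If $I$ starts in round $i$, then the first switching term of $J(z)$ is
$\beta\|z_i-x_{i-1}\|_1$. By \eqref{eq:b}, this is at most
$\beta\|z_i-z_{i-1}\|_1+b\|Kd_{i-1}\|$. Summing over the blocks,
\[
\cost(x;p)-\cost(z;p)\le\sumt\Big(b\chi_t\|Kd_t\|-\half\|Kd_t\|^2\Big).
\]
The left side is affine in $p$, and replacing $p$ by $y$ adds
$\sum_t\langle y_t-p_t,Kd_t\rangle=\sum_t\langle P(y_t-p_t),Kd_t\rangle$ to it. With
$a_t=\|P(y_t-p_t)\|+b\chi_t$, we conclude that
\[
\cost(x;y)-\cost(z;y)\le\sumt\Big(a_t\|Kd_t\|-\half\|Kd_t\|^2\Big)\le\half\sumt a_t^2,
\]
as claimed. \qed

\subsection{Proof of Lemma \ref{lem:gap}}

Let $u$ be the action of $STA$, and let $r_t=\|Py_t-Ku\|$. Put
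$h_t=\half(K^\dagger y_t-u)$, so that $\|Kh_t\|=r_t/2$, and consider the trajectory
$z_t=u+h_t$. Compared with $STA$, it saves $\half r_t^2-\frac18r_t^2$ in tracking cost
in round $t$. By the triangle inequality and \eqref{eq:b}, its extra switching cost is
at most $2\beta\sum_t\|h_t\|_1\le b\sum_tr_t$. Since $\cost(OPT)\le\cost(z)$,
\begin{equation}\label{eq:mid}
\cost(OPT)-\cost(STA)\le\sumt\big(br_t-\tfrac38r_t^2\big).
\end{equation}
Using the action $u-K^\dagger c$ in \eqref{eq:S}, and then \eqref{eq:b}, gives
\[
S(y-c)\le\half\sumt r_t^2+b\|Ku-Pc\|\le\half\sumt r_t^2+br_1+b\|y_1-c\| .
\]
Adding half of this to \eqref{eq:mid},
\[
\cost(OPT)-\cost(STA)+\half S(y-c)
\le\sumt\big(br_t-\tfrac18r_t^2\big)+\tfrac b2r_1+\tfrac b2\|y_1-c\| .
\]
Now use $ar-\frac18r^2\le2a^2$, with $a=\frac32b$ for $t=1$ and $a=b$ for $t>1$. \qed

\subsection{Proof of Theorem \ref{thm:examples}}

This subsection plays no part in the proof of Theorem \ref{thm:main}. Take $\beta=1$
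and $w=0$. Let $\xi_t,\eta_t$ for $t\ge1$ be independent uniform signs, and put
$\xi_t=0$ for $t\le0$. A bar denotes the average over $t=1,\dots,T$. We first give two
models that satisfy \eqref{eq:printed}.

\emph{Model (a).} Let $K=(1,0)^\top$, $e(t)=(\xi_t/4,\,20\eta_t)^\top$, and $f(s)=0$
for $s\ge1$. Then $b=B=1$ and $V=\sqrt{400+1/16}+3+1/32<25$, so $4V+8B^2<108$. The
second coordinate of the target cannot be tracked, so $\ex\,\cost(STA)\ge200T$ for
every $\hat y$.

\emph{Model (b).} Let $v=(1,-1)^\top$, and let $K$ be the symmetric $2\times2$ matrix
with $K\one=\one$ and $Kv=v/20$. Let $e(t)=(\xi_t,\eta_t)^\top/80$, and
\[
f(1)=-f(2)=400\begin{pmatrix}1&0\\-1&0\end{pmatrix},\qquad f(s)=0\quad(s\ge3).
\]
Then $y_{t|t-1}=\hat y_t+5(\xi_{t-1}-\xi_{t-2})v$. We have $\|K^\dagger\|_1=20$,
$\|f_0\|^2=F(0)=2/80^2$, $(K^\top K)^{-1}\one=\one$ and $B^2=2$. Thus $V<7$, whether
the vector norm in $V$ is read as the $2$-norm or the $1$-norm, and $4V+8B^2<44$. The
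centered vectors $\nu_t=y_t-\hat y_t$ satisfy $\ex\|\nu_t\|^2\ge100$ for $t\ge3$, and
$\bar\nu=\bar e+5\xi_{T-1}v/T$. So for every $\hat y$,
\begin{align*}
\ex\,\cost(STA)&\ge\half\,\ex\sumt\|y_t-\bar y\|^2
\ge\half\,\ex\sumt\|\nu_t-\bar\nu\|^2\\
&=\half\sumt\ex\|\nu_t\|^2-\tfrac T2\,\ex\|\bar\nu\|^2\ge50T-O(1).
\end{align*}

\emph{Linear regret.} In either model take $\hat y_t=\half K\one$ for all $t$. Then
$\|K^\top y_{t|t-1}\|_\infty\le1$ in every round. Starting from $0$, the predicted cost
of moving to $u\ne0$ exceeds that of staying by
\[
\half\|Ku\|^2-\langle K^\top y_{t|t-1},u\rangle+\|u\|_1>0 .
\]
So AFHC plays $0$ throughout. The fixed action $\half\one$ is cheaper in expectation by
$T\|K\one\|^2/8-n/2=\Omega(T)$.

\emph{Positivity.} In both models $\|K^\dagger e(t)\|_\infty\le1/4$ and
$(K^\top K)^{-1}\one=\one$. On the instance above, every coordinate of
$K^\dagger\bar y-\one/T$ is therefore at least $1/4-101/T$. For $T>404$ this point is
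positive and the gradient of the static objective vanishes there, so it is the static
optimum. \qed

\end{document}
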